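\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\law}{\mathsf{law}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE Random projections are optimal for trust region\\[4pt] subproblems of degree three and higher}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A polynomial model of degree $k$ in $n$ variables is determined by $\Theta(n^k)$ function values, and its random projection to dimension $d$ by $\Theta(d^k)$ values. We show that a projection, followed by one lifting step, approximates the largest absolute value of the model on the trust region within a factor $\alpha=O((n/d)^{(k-1)/2})$. For quadratic models, adaptive methods do much better. Our main result is that for $k\ge3$ they do not. For all $\alpha$ up to a fixed power of $n$, every randomized algorithm needs $\Omega(n^k/\alpha^{2k/(k-1)})$ queries, even if it may adaptively ask for arbitrary linear functionals of the model and has unlimited computing power. This also determines, in the same range, the adaptive query complexity of the tensor spectral norm.
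\end{abstract}

\section{Introduction}

In derivative free optimization the objective is a black box, and an algorithm pays for each value it requests. Trust region (TR) methods \cite{CSV} replace the objective by a polynomial model near the current iterate and minimize that model over a ball. After a translation and a scaling, this gives the \emph{TR subproblem}
\begin{equation}\label{eq:TR}
\min\{p(x)\;|\;\|x\|\le1,\ x\in\R^n\},
\end{equation}
where $p$ has degree at most $k$ and $p(0)=0$. The classical methods take $k\le 2$. Larger $k$ occurs in high-order methods and in high-order optimality measures \cite{CGT}. For a form of odd degree, \eqref{eq:TR} is the problem of computing the spectral norm of a symmetric tensor.

The running time needed to approximate such problems when $p$ is given explicitly has been studied in depth \cite{KN,HLZ,BGGLT}. In the derivative free setting another cost comes first, since it takes $\Theta(n^k)$ function values just to write $p$ down. We study this cost in its cleanest form, where the black box is $p$ itself. Throughout, $k$ is fixed. The letters $c,C$ and all implied constants depend only on $k$.

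\subsection{The question\dots}

Vu, Poirion, D'Ambrosio and Liberti \cite{VPDL} proposed to shrink linear and quadratic TR subproblems by substituting $x=P^\top u$, with $P$ a random $d\times n$ matrix. Random subspaces have since been used for quadratic programming \cite{DLPV}, derivative free optimization \cite{CR} and global optimization \cite{CMO}. A projected model has only $O(d^k)$ coefficients, but this saving has a price. The scaling for which $P$ preserves norms and the scaling for which $PP^\top\approx I$, both of which are used in \cite{VPDL}, differ by a factor $\sqrt{n/d}$. We ask how much a projection loses, and whether any other use of the same number of evaluations loses less.

Write $\|p\|_\infty=\max_{\|x\|\le1}|p(x)|$ and let $\alpha\ge1$. An \emph{$\alpha$-solution} is a point $x$ of the unit ball with $|p(x)|\ge\|p\|_\infty/\alpha$. An \emph{$\alpha$-estimate} is a number between $\|p\|_\infty/\alpha$ and $\|p\|_\infty$. If $p$ is odd and $x$ is an $\alpha$-solution, then one of $\pm x$ achieves a fraction $1/\alpha$ of the optimal decrease in \eqref{eq:TR}.

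A \emph{measurement} is the exact value of an arbitrary linear functional of the coefficients of $p$. A function value is one measurement, a gradient is $n$ measurements, and a Hessian is at most $n^2$. An algorithm is \emph{adaptive} if each functional may depend (measurably) on the earlier answers. Algorithms may be randomized, have unlimited computing power, and must succeed with probability at least $2/3$ for every $p$.

For $k=2$ the answer is known. Nonadaptive $\alpha$-estimates take $\Theta(n^2/\alpha^4)$ measurements \cite{AN,LW}. The power method, which is adaptive, finds an $O(1)$-solution from $O(n\log n)$ values \cite{KW}. Thus, for quadratic models, a random projection is far from the best use of the evaluations.

\subsection{\dots and its answer}

From degree three on, adaptivity gains only a constant factor over a random projection.

\begin{theorem}\label{thm:main}
For every $k\ge3$ there is $\gamma>0$ such that the following holds for all large $n$ and all $1\le\alpha\le n^\gamma$. The least number of adaptive measurements with which one can compute an $\alpha$-solution, or an $\alpha$-estimate, for polynomials of degree at most $k$ is
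\[
\Theta(d^k),\qquad\text{where}\quad d=\frac{n}{\alpha^{2/(k-1)}}.
\]
The upper bound is attained by a random projection to dimension $O(d)$, using only function values in the unit ball.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $k\ge3$. Achieving any fixed positive fraction of the optimal decrease in \eqref{eq:TR} requires $\Omega(n^k)$ function values, or $\Omega(n^{k-1})$ gradients, or $\Omega(n^{k-2})$ Hessians. The constants depend on $k$ and on the fraction.
\end{corollary}

These are the orders needed to learn the whole model. The lower bounds also apply to subproblems with additional linear constraints, which contain \eqref{eq:TR} as a special case.

The upper bound in Theorem~\ref{thm:main} combines familiar ideas: restriction of a polynomial to a random subspace \cite{Bar}, passage to multilinear forms \cite{KN,HLZ}, and recovery of a solution from a gradient at the projected optimum \cite{ZMJYZ}. The main contribution is the lower bound. Adaptive lower bounds are known for eigenvector computation from matrix-vector products \cite{SER}, for the number of rounds in matrix and tensor recovery \cite{KaW}, and for polynomial bandits in which every answer carries fresh noise \cite{Huang}. We know of no earlier bound of order $n^k$ for exact answers and an unrestricted number of rounds.

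Our hard instance is a Gaussian tensor with or without a planted rank-one term \cite{MR}. For nonadaptive algorithms a truncated second moment suffices, as in \cite{LW,PWB}. That computation fails when the measured subspace depends on the answers. One also cannot argue that the answers say little about the planted term: for constant $\alpha$, they can carry order $n$ bits about it within our budget.

Instead we track the total likelihood of strongly correlated pairs of candidates for the planted term. We show that discarding a negligible set of candidates at each step keeps this likelihood small. Otherwise there would be a distribution on correlated pairs with well spread marginals. We compare many samples from it with many signals planted at once, which gives an entropy bound that is unaffected by adaptivity. Conditioning on these samples yields a distribution of small relative entropy with nearly the same low moments, and the nonadaptive estimate applies to it. The separation of small and large correlations follows the Franz--Parisi criterion \cite{FP}. The conditioning step is a form of the pinning, or correlation rounding, lemma \cite{Mon,RT}.

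\section{Random projections for polynomial models}

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. For a multilinear form $T$, the norm $\|T\|_\op$ is its maximum over unit vectors. Relative entropy and total variation distance are denoted by $\KL$ and $\TV$.

\subsection{Approximation results}

Write $p(x)=\sum_{j=1}^kT_j(x,\dots,x)$, where $T_j$ is a symmetric $j$-linear form.

\begin{lemma}\label{lem:polar}
For unit vectors $x_1,\dots,x_j$, the number $T_j(x_1,\dots,x_j)$ is a fixed linear combination of at most $C$ values of $p$, taken at points of the unit ball that do not depend on $p$. One of these points satisfies $|p(x)|\ge c\,|T_j(x_1,\dots,x_j)|$. Moreover,
\[
c\max_j\|T_j\|_\op\le\|p\|_\infty\le k\max_j\|T_j\|_\op .
\]
\end{lemma}

\begin{proof}
By interpolation in one variable, $p_j(x)=T_j(x,\dots,x)$ is a fixed combination of the values $p(ix/k)$, $0\le i\le k$. By polarization,
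\[
T_j(x_1,\dots,x_j)=\frac{j^j}{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\;p_j\Big(\frac1j\sum_i\epsilon_ix_i\Big).
\]
The remaining claims follow from the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k\ge2$, $1\le d\le n$ and $\alpha=C(n/d)^{(k-1)/2}$. With probability at least $2/3$, one obtains an $\alpha$-estimate from $O(d^k)$ nonadaptive values of $p$, and an $\alpha$-solution from $O(n)$ further values.
\end{theorem}

\begin{proof}
Let $P_1,\dots,P_{k-1}$ be independent, uniformly random $d\times n$ matrices with orthonormal rows. For a fixed unit vector $g$, the number $\|P_ig\|^2$ is distributed as a ratio $\chi_d^2/\chi_n^2$. Hence $\|P_ig\|\ge c\sqrt{d/n}$ with probability at least $1-1/(10k^2)$.

Fix $j$. For unit vectors $u_1,\dots,u_{j-1}\in\R^d$ put
\[
g(u)=T_j(P_1^\top u_1,\dots,P_{j-1}^\top u_{j-1},\,\cdot\,)\in\R^n,\qquad M=\max_u\|g(u)\|.
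\]
Restrict the arguments of $T_j$ to the row spaces of the $P_i$ one at a time. At each step, freeze the other arguments at a maximizer of the current form and apply the preceding bound to the remaining linear functional. This gives $M\ge c(d/n)^{(j-1)/2}\|T_j\|_\op$.

Let $\mathcal N$ be a $1/(2k)$-net of the unit sphere of $\R^d$, with $|\mathcal N|\le(5k)^d$. By multilinearity, the maximum of $\|g(u)\|$ over $\mathcal N^{j-1}$ is at least $M/2$. Let $P_k$ be an independent Gaussian matrix with $Cd$ rows, scaled to preserve squared norms in expectation. By the Johnson--Lindenstrauss lemma, with probability at least $1-1/(10k)$,
\[
\tfrac12\|g(u)\|\le\|P_kg(u)\|\le2\|g(u)\|\qquad\text{for all }u\in\mathcal N^{j-1}.
\]
The multilinear map $u\mapsto P_kg(u)$ has $O(d^j)$ coefficients, and each is a value of $T_j$. By Lemma~\ref{lem:polar}, $O(d^j)$ values of $p$ therefore determine the \emph{projected problem}
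\[
m_j=\max\{\|P_kg(u)\|\;|\;u\in\mathcal N^{j-1}\}.
\]
With probability at least $4/5$ we have $c(d/n)^{(k-1)/2}\|T_j\|_\op\le m_j\le2\|T_j\|_\op$ for all $j$. A constant multiple of $\max_jm_j$ is then an $\alpha$-estimate.

To lift the solution, take the best $j$ and $u$ and compute the $n$ coordinates of $g(u)$. With $g(u)/\|g(u)\|$ as its last argument, $T_j$ takes the value $\|g(u)\|\ge m_j/2$. Lemma~\ref{lem:polar} turns this into an $\alpha$-solution.
\end{proof}

\subsection{Trust region subproblems with nonadaptive measurements}

For the lower bounds we use polynomials in $kn$ variables. Replacing $n$ by $\lfloor n/k\rfloor$ affects only the constants. A tensor $Y\in H=(\R^n)^{\otimes k}$ defines the form
\[
p_Y(x_1,\dots,x_k)=\ip{Y}{x_1\otimes\dots\otimes x_k}.
\]
Its range on the unit ball of $\R^{kn}$ is symmetric, and $\|p_Y\|_\infty=k^{-k/2}\|Y\|_\op$.

Let $\pi$ be the uniform measure on $V=(\{\pm1\}^n)^k$. For a parameter $\lambda\ge1$ and $v\in V$, set
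\[
s=s(v)=\sigma\,v_1\otimes\dots\otimes v_k,\qquad\sigma^2=\lambda^2/n^{k-1}.
\]
We write $s'=s(v')$, $\tilde s=s(\tilde v)$ and so on. Note that $\|s\|=\|s\|_\op=\lambda\sqrt n$ and $\E_\pi ss^\top=\sigma^2I$. Let $G\in H$ be standard Gaussian. The \emph{null} instance is $Y=G$, and the \emph{planted} instance is $Y=s(v)+G$ with $v\sim\pi$.

Consider a deterministic algorithm making $N<n^k$ measurements $y_i=\ip{a_i}{Y}$. By Gram--Schmidt we may assume that $a_1,\dots,a_N$ are orthonormal, with $a_i$ a function of $y_1,\dots,y_{i-1}$. At a time $t\le N$, let $D=(y_1,\dots,y_t)$ be the \emph{transcript}, and let $\Pi$ be the orthogonal projection onto the span of $a_1,\dots,a_t$.

On input $z+G$ with $z\in H$ fixed, $y_i$ is $\mathcal N(\ip{a_i}{z},1)$ given the earlier answers. So the null law $\PP_0$ of $D$ is standard Gaussian, and the law of $D$ on input $z+G$ has density
\[
L_z(D)=\exp\Big(\sum_{i\le t}y_i\ip{a_i}{z}-\tfrac12\|\Pi z\|^2\Big)
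\]
with respect to $\PP_0$. In particular,
\begin{equation}\label{eq:product}
\E_0L_z=1,\qquad L_{z_1}\cdots L_{z_q}=L_{z_1+\dots+z_q}\exp\Big(\sum_{i<j}\ip{z_i}{\Pi z_j}\Big).
\end{equation}
Let $\PP$ be the joint law of $(D,v)$ for the planted instance. It has density $L_s$ with respect to $\PP_0\otimes\pi$. A subscript $D$ denotes the marginal law of the transcript.

\begin{lemma}\label{lem:test}
Let $\lambda=C_1\alpha$ for a suitable constant $C_1$, and let $n$ be large. If an $\alpha$-estimate can be computed with $N$ measurements, then some deterministic algorithm has $\TV(\PP_D,\PP_0)\ge1/4$ at time $N$. It is nonadaptive if the original algorithm is.
\end{lemma}

\begin{proof}
A union bound over a net gives $\|G\|_\op\le C_0\sqrt n$ with probability $1-o(1)$, for some $C_0\ge1$. Take $C_1=3C_0$. On this event, a correct estimate is at most $k^{-k/2}C_0\sqrt n$ for the null instance and at least twice that for the planted one. Thresholding the estimate distinguishes the two with advantage $1/3-o(1)$. Now fix the best random seed.
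\end{proof}

We use two forms of Bonami's hypercontractive inequality on the discrete cube \cite[Ch.~9--10]{OD}. If $X$ has degree at most $k$ and $r\ge2$, then $\|X\|_{L^r}\le(r-1)^{k/2}\|X\|_{L^2}$. If $\psi$ has Fourier coefficients $\widehat\psi(S)$ and $\Lambda\ge1$, then
\begin{equation}\label{eq:bonami}
\sum_S\Lambda^{-|S|}\widehat\psi(S)^2\le\|\psi\|_{L^{1+1/\Lambda}}^2.
\end{equation}

From now on we assume that
\begin{equation}\label{eq:budget}
N\le c_1\,n^k/\lambda^{2k/(k-1)},\qquad\text{and we put}\quad\tau=100\sigma^2N.
\end{equation}
The small constant $c_1$ is fixed by the next lemma.

\begin{lemma}\label{lem:mgf}
Let $k\ge2$. For a fixed orthogonal projection $\Pi$ of $H$, let
\[
F_\Pi(v,v')=|\ip{s}{\Pi s'}|\;\one\{\|\Pi s\|^2\le\tau,\ \|\Pi s'\|^2\le\tau\}.
\]
If $c_1$ is small enough, then $\E_{\pi\otimes\pi}\exp(8F_\Pi)\le1.01$.
\end{lemma}

\begin{proof}
Fix $v$ with $\|\Pi s\|^2\le\tau$. Then $X=\ip{\Pi s}{s'}$ has degree $k$ in $v'$, and $\E X^2\le\sigma^2\tau$. We have $F_\Pi\le\min(\tau,|X|)$. For an integer $j\ge1$, apply hypercontractivity with $r=2j/k\le j$, or Jensen's inequality if $r<2$. This gives
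\[
\E_{v'}F_\Pi^j\le\tau^{j-2j/k}\,\E|X|^{2j/k}\le j^j(\sigma^2\tau^{k-1})^{j/k}.
\]
By \eqref{eq:budget}, $\sigma^2\tau^{k-1}\le(100c_1)^{k-1}$. Sum the exponential series, using $j^j\le e^jj!$.
\end{proof}

The following theorem extends the bound of \cite{LW} from matrices to all degrees. It places no restriction on $\alpha$.

\begin{theorem}\label{thm:nonadaptive}
Let $k\ge2$, $\alpha\ge1$, and let $n$ be large. Every nonadaptive algorithm for $\alpha$-estimates makes $\Omega(n^k/\alpha^{2k/(k-1)})$ measurements.
\end{theorem}

\begin{proof}
Assume \eqref{eq:budget}. The projection $\Pi$ is now fixed, and by Markov's inequality the set $A=\{v\;|\;\|\Pi s\|^2\le\tau\}$ has measure at least $0.99$. Condition the planted instance on $v\in A$. By \eqref{eq:product} and Lemma~\ref{lem:mgf}, the density of the resulting transcript has second moment
\[
\E\big[e^{\ip{s}{\Pi s'}}\;\big|\;v,v'\in A\big]\le1.01/0.99^2<1.04.
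\]
Hence $\TV(\PP_D,\PP_0)\le0.01+\frac12\sqrt{0.04}<1/4$, and Lemma~\ref{lem:test} applies.
\end{proof}

\subsection{Replicas of an adaptive algorithm}

The two lemmas of this subsection hold for any finite family of signals. We will apply them both to single signals and to sums of two.

Fix an adaptive algorithm and a time $t$. Let $\mu$ be the uniform measure on a finite set $B$, and let $z:B\to H$. Let $\PP_\mu$ be the law of $(D,b)$ with density $L_{z(b)}$ with respect to $\PP_0\otimes\mu$. Let $\QQ$ be any law of $(D,b)$ with a bounded density $w$ with respect to $\PP_\mu$, and put
\[
\kappa=\KL(\QQ\,\|\,\PP_\mu),\qquad\omega=\E_\QQ\big\|\E_\QQ[z(b)\,|\,D]\big\|^2 .
\]
\emph{Replicas} of $\QQ$ are obtained by drawing $D$ from $\QQ_D$,and then drawing $b_1,b_2,\dots$ independently from $\QQ(\cdot\,|\,D)$.

\begin{lemma}\label{lem:replica}
For every $q\ge1$,
\[
\KL\big(\law(b_1,\dots,b_q)\,\|\,\mu^{\otimes q}\big)+(q-1)\,\KL(\QQ_D\,\|\,\PP_0)\le q\kappa+\binom q2\omega .
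\]
\end{lemma}

\begin{proof}
Let $Z=d\QQ_D/d\PP_0$ and $z_i=z(b_i)$. Consider the reference experiment in which $b_1,\dots,b_q$ are independent and uniform, and the algorithm runs on $z_1+\dots+z_q+G$. By \eqref{eq:product}, the replica law of $(D,b_1,\dots,b_q)$ has density
\begin{equation}\label{eq:density}
Z^{1-q}\,\prod_{i}w(D,b_i)\,\exp\Big(\sum_{i<j}\ip{z_i}{\Pi z_j}\Big)
\end{equation}
with respect to the reference law. Given $D$, the projection is fixed and the $z_i$ are independent. Therefore $\E\ip{z_i}{\Pi z_j}=\E\|\Pi\,\E[z\,|\,D]\|^2\le\omega$. The expected logarithm of \eqref{eq:density} is thus at most $q\kappa-(q-1)\KL(\QQ_D\|\PP_0)+\binom q2\omega$. Forgetting $D$ can only decrease relative entropy.
\end{proof}

The next lemma replaces the transcript by a number of replicas. This nearly preserves conditional moments, while the relative entropy that remains is governed by $\kappa$ and $\omega$ alone.

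\begin{lemma}\label{lem:pin}
For every integer $q\ge1$ there is $0\le j<q$ with the following properties. Put $\xi=(b_1,\dots,b_j)$, $b=b_{j+1}$ and $\tilde b=b_{j+2}$. Given $\xi$, draw $\hat b$ from $\law(b\,|\,\xi)$, independently of everything else.
\begin{itemize}
\item[(i)] $\E\,\KL(\law(b\,|\,\xi)\,\|\,\mu)\le2\kappa+2q\omega$.
\item[(ii)] Let $T$ map $B$ into a Euclidean space, and let $h(b,b')=\ip{T(b)}{T(b')}$. Then $\E h(b,\hat b)^2\le\E h(b,\tilde b)^2$, and
\[
\E\big\|\E[T(b)|D]-\E[T(b)|\xi]\big\|^2=\E h(b,\tilde b)-\E h(b,\hat b)\le2\sqrt{(2\kappa/q+2\omega)\,\E h(b,\tilde b)^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_j=\E\,\KL(\law(b_{j+1}\,|\,b_1,\dots,b_j)\,\|\,\mu)\ge0$. By exchangeability, the increments are conditional mutual informations:
\[
f_{j+1}-f_j=I(b_{j+1};b_{j+2}\,|\,b_1,\dots,b_j)\ge0 .
\]
The chain rule and Lemma~\ref{lem:replica} with $2q$ replicas give
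\[
qf_q\le\sum_{j<2q}f_j\le2q\kappa+2q^2\omega .
\]
So (i) holds for all $j\le q$. Choose $j<q$ with $f_{j+1}-f_j\le f_q/q\le\iota$, where $\iota=2\kappa/q+2\omega$.

We have $\E h(b,\tilde b)=\E\|\E[T(b)|D]\|^2$ and $\E h(b,\hat b)=\E\|\E[T(b)|\xi]\|^2$. Since $b$ and $\xi$ are independent given $D$,
\begin{equation}\label{eq:tower}
\E[T(b)\,|\,\xi]=\E\big[\E[T(b)\,|\,D]\;\big|\;\xi\big].
\end{equation}
This proves the equality in (ii). Applied to $T\otimes T$, it also gives $\E h(b,\hat b)^2\le\E h(b,\tilde b)^2$.

Finally, let $\nu$ and $\hat\nu$ be the laws of $(b,\tilde b)$ and $(b,\hat b)$. Then $\sum(\sqrt\nu-\sqrt{\hat\nu})^2\le\KL(\nu\|\hat\nu)\le\iota$. By the Cauchy--Schwarz inequality,
\[
\sum h\,(\nu-\hat\nu)\le\sqrt\iota\,\Big(\sum h^2\,(2\nu+2\hat\nu)\Big)^{1/2}\le2\sqrt{\iota\,\E h(b,\tilde b)^2}.\qedhere
\]
\end{proof}

\subsection{Trust region subproblems with adaptive measurements}

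We now show that the budget \eqref{eq:budget} is too small for adaptive algorithms as well.

\begin{theorem}\label{thm:adaptive}
For every $k\ge3$ there is $\gamma_0>0$ such that the following holds for all large $n$. If $1\le\lambda\le n^{\gamma_0}$ and $N\le c_1n^k/\lambda^{2k/(k-1)}$, then every adaptive algorithm has $\TV(\PP_D,\PP_0)\le n^{-1/5}$ after $N$ measurements.
\end{theorem}

In the proof, $a\lesssim b$ and $a=\tilde O(b)$ mean that $|a|\le(\lambda\log n)^Cb$ for large $n$. Only finitely many exponents $C$ occur, and they do not depend on $\gamma_0\le1$, on the time $t$ or on the algorithm. Hence a small enough $\gamma_0$ makes all these factors smaller than any prescribed power of $n$. We often use the entropy inequality
\begin{equation}\label{eq:DV}
\E_\nu F\le\KL(\nu\,\|\,\mu)+\log\E_\mu e^F .
\end{equation}

We measure the correlation of two candidates $v,v'\in V$ by $\rho$, and we fix two scales:
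\[
\rho(v,v')=\frac1n\sum_{i=1}^k\ip{v_i}{v_i'}^2,\qquad\zeta=n^{1-k/2},\qquad\ell=n\,(8\lambda^2)^{-2/(k-2)}.
\]
A pair is \emph{close} if $\rho>\ell$. Since $k\ge3$, we have $\zeta\le n^{-1/2}$. Also $n\lesssim\ell$ and $\sqrt N\zeta\le n$. From $\ip{s}{s'}=\sigma^2\prod_i\ip{v_i}{v_i'}$ we obtain
\begin{equation}\label{eq:overlap}
|\ip{s}{s'}|\le\lambda^2\zeta\rho^{k/2},\qquad\text{so}\quad|\ip{s}{s'}|\le\rho/8\ \text{ if the pair is not close.}
\end{equation}
Rademacher sums are subgaussian, so $\E_{\pi\otimes\pi}e^{\rho/4}\le2^{k/2}\le e^k$. By \eqref{eq:DV}, every law $\nu$ on pairs satisfies
\begin{equation}\label{eq:cost}
\KL(\nu\,\|\,\pi\otimes\pi)\ge\tfrac14\E_\nu\rho-k .
\end{equation}

For an event $A\subseteq\R^t\times V$, the \emph{weight of the close pairs} in $A$ is
\[
U_t(A)=\E_{\PP_0\otimes\pi\otimes\pi}\big[\one_A(D,v)\,\one_A(D,v')\,\one\{\rho>\ell\}\,L_sL_{s'}\big].
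\]
Put
\[
\eta=e^{-(\log n)^2},\qquad\delta=n^{-k-1},\qquad K=3/\delta .
\]
A law $\QQ$ of $(D,v)$ at time $t$ is \emph{tame} if $d\QQ/d\PP\le K\one_A$ for some event $A$ with $U_t(A)\le\eta$. Tameness only excludes correlations above $\ell$. Our first step shows that it forces the correlations down to logarithmic size.

\begin{lemma}\label{lem:small}
Let $v,\tilde v$ be two replicas of a tame law. Then $\E|\ip{s}{\tilde s}|^j\lesssim\zeta^j$ for $1\le j\le4k+8$. In particular,
\[
\E\big\|\E[s\,|\,D]\big\|^2=\E\ip{s}{\tilde s}\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $Z=d\QQ_D/d\PP_0$. Then $\E_\QQ[1/Z]\le1$ and $\QQ(Z<\sqrt\eta)\le\sqrt\eta$. The law of $(D,v,\tilde v)$ has density at most $K^2\one_A(D,v)\one_A(D,\tilde v)L_sL_{\tilde s}/Z$ with respect to $\PP_0\otimes\pi\otimes\pi$. Hence the two replicas are close with probability at most $(1+K^2)\sqrt\eta$. This is smaller than every fixed power of $1/n$.

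Fix an integer $r\ge0$ and let $M_r=\E(1+\rho)^r\ge1$. Reweight the law of $(D,v,\tilde v)$ by the factor $(1+\rho)^r/M_r$, which is at most $(1+kn)^r$. Write $\E^{(r)}$ for the new expectation. By Jensen's inequality,
\[
\E^{(r)}\log(1/Z)\le\log\E^{(r)}[1/Z]\le r\log(1+kn).
\]
Consider the relative entropy of the reweighted law with respect to the reference law of Lemma~\ref{lem:replica} for $q=2$. Bounding it below by \eqref{eq:cost} and above by \eqref{eq:density}, we get
\begin{equation}\label{eq:loop}
\tfrac14\E^{(r)}\rho-k\le2r\log(1+kn)+2\log K+\E^{(r)}\ip{s}{\Pi\tilde s}.
\end{equation}

For fixed $D$, the kernel $(1+\rho(v,\tilde v))^r\ip{s}{(I-\Pi)\tilde s}$ is a product of positive semidefinite kernels, so it is positive semidefinite. The replicas are independent and identically distributed given $D$, so its expectation is nonnegative. Together with \eqref{eq:overlap} and the bound on close pairs, this gives
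\[
\E^{(r)}\ip{s}{\Pi\tilde s}\le\E^{(r)}\ip{s}{\tilde s}\le\tfrac18\E^{(r)}\rho+1 .
\]
Now \eqref{eq:loop} yields $M_{r+1}/M_r=1+\E^{(r)}\rho\le C(r+1)\log n$. By induction $M_r\lesssim1$ for $r\le k(4k+8)$. The lemma follows from the first inequality in \eqref{eq:overlap}.
\end{proof}

Next we show that the conditional fourth moments of a tame law are close to those of $\pi$. This will prevent the algorithm from steering $\Pi$ towards the signal.

\begin{lemma}\label{lem:fourth}
Every tame law satisfies
\[
\E\big\|\E[s^{\otimes4}\,|\,D]-\E_\pi s^{\otimes4}\big\|^2\lesssim n^{-1/(16k)}\zeta^4 .
\]
\end{lemma}

\begin{proof}
Expand the kernel $h(v,v')=\ip{s}{s'}^4$ in characters:
\[
h(v,v')=\sum_Sh_S\,\chi_S(v)\chi_S(v'),\qquad S=(S_1,\dots,S_k),\quad S_i\subseteq\{1,\dots,n\}.
\]
In the expansion of $\ip{v_i}{v_i'}^4$, the coefficients of sets of size $0$, $2$ and $4$ are nonnegative and at most $3n^2$, $12n$ and $24$. The other coefficients vanish. So $h_S=0$ for $|S|>4k$, and
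\[
0\le h_S\le C\sigma^8n^{2k-1}\lesssim\zeta^4/n\qquad(S\ne\emptyset).
\]
For every $v$ we have $\E_{v'\sim\pi}h(v,v')=h_\emptyset$. The quantity to be bounded therefore equals $\E h(v,\tilde v)-h_\emptyset$.

Apply Lemma~\ref{lem:pin} with $B=V$, $z=s$, $T=s^{\otimes4}$ and $q=\lceil\sqrt n\rceil$. Here $\kappa\le\log K$, and Lemma~\ref{lem:small} gives $\omega\lesssim n^{-1/2}$ and $\E h(v,\tilde v)^2\lesssim\zeta^8$. Let $\varphi_\xi$ be the density of $\law(v\,|\,\xi)$ with respect to $\pi$. We obtain
\[
\E\log\varphi_\xi(v)\lesssim1,\qquad\E h(v,\hat v)^2\lesssim\zeta^8,\qquad\E h(v,\tilde v)\le\E h(v,\hat v)+\tilde O(n^{-1/4}\zeta^4).
\]

Put $\Lambda=n^{1/(8k)}$. Since $x\log x\ge-1$, the positive part of $\log\varphi_\xi(v)$ also has mean $\tilde O(1)$. So the event that $\varphi_\xi(v)$ or $\varphi_\xi(\hat v)$ exceeds $e^\Lambda$ has probability $\tilde O(1/\Lambda)$. By Cauchy--Schwarz, it contributes $\tilde O(\Lambda^{-1/2}\zeta^4)$ to $\E h(v,\hat v)$.

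For the complementary event, fix $\xi$ and let $\psi=\varphi_\xi\one\{\varphi_\xi\le e^\Lambda\}$. Then $\E_\pi\psi\le1$ and $\E_\pi\psi^{1+1/\Lambda}\le e$. By \eqref{eq:bonami}, $\sum_{|S|\le4k}\widehat\psi(S)^2\le e^2\Lambda^{4k}=e^2\sqrt n$. The contribution of this event, given $\xi$, is therefore
\[
\sum_Sh_S\,\widehat\psi(S)^2\le h_\emptyset+\tilde O(n^{-1/2}\zeta^4).
\]
Adding the three errors proves the lemma.
\end{proof}

The following lemma is the main step, and the only one that uses the precise budget \eqref{eq:budget}.

\begin{lemma}\label{lem:prune}
Let $t\le N$ and $U_t(A)\le\eta$. Then there is an event $A'\subseteq A$ with $\PP(A\setminus A')\le\delta$ and $U_t(A')\le\eta/3$.
\end{lemma}

\begin{proof}
Define the degree of a candidate by
\[
\deg(D,v)=\E_{v'\sim\pi}\big[\one_A(D,v')\,\one\{\rho(v,v')>\ell\}\,L_{s'}\big],
\]
and let $A'=A\cap\{\deg\le\eta/\delta\}$. Since $\E_\PP[\one_A\deg]=U_t(A)\le\eta$, Markov's inequality gives $\PP(A\setminus A')\le\delta$. Suppose, for a contradiction, that $U'=U_t(A')>\eta/3$.

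\medskip\noindent\emph{Step 1: a law on close pairs.}
Let $\QQ$ be the law of $(D,v,v')$ whose density with respect to $\PP_0\otimes\pi\otimes\pi$ is
\[
\one_{A'}(D,v)\,\one_{A'}(D,v')\,\one\{\rho>\ell\}\,L_sL_{s'}/U' .
\]
Its marginals on $(D,v)$ and on $(D,v')$ coincide. Their density with respect to $\PP$ is at most $\one_{A'}\deg/U'\le K\one_A$, so they are tame.

We use the setting of Lemma~\ref{lem:pin} with $B=V\times V$, $b=(v,v')$ and $z(b)=s+s'$. By \eqref{eq:product},
\begin{equation}\label{eq:kappa}
\kappa=\log(1/U')+X=X+\tilde O(1),\qquad\text{where}\quad X=\E_\QQ\ip{s}{\Pi s'}.
\end{equation}
Since $|X|\le\lambda^2n$, we have $\kappa\lesssim n$. Lemma~\ref{lem:small}, applied to the two marginals, gives $\omega\lesssim n^{-1/2}$. All pairs under $\QQ$ are close, so \eqref{eq:cost} gives
\begin{equation}\label{eq:kappalow}
\kappa\ge\ell/4-k .
\end{equation}

\medskip\noindent\emph{Step 2: replacing the transcript.}
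Apply Lemma~\ref{lem:pin} with $q=\lceil n^{5/4}\rceil$, and write $\hat b=(\hat v,\hat v')$. Then
\begin{equation}\label{eq:model}
\E\,\KL(\law(b\,|\,\xi)\,\|\,\pi\otimes\pi)\le2\kappa+\tilde O(n^{3/4}),\qquad2\kappa/q+2\omega\lesssim n^{-1/4}.
\end{equation}
Take $T(b)=s\otimes s'$, so that $h(b,\tilde b)=\ip{s}{\tilde s}\ip{s'}{\tilde s'}$. Both $(v,\tilde v)$ and $(v',\tilde v')$ are pairs of replicas of a tame law. By Cauchy--Schwarz and Lemma~\ref{lem:small}, $\E h(b,\tilde b)^2\lesssim\zeta^4$. Part (ii) of Lemma~\ref{lem:pin} now gives
\[
\E\big\|\E[T|D]-\E[T|\xi]\big\|^2\lesssim n^{-1/8}\zeta^2 .
\]
Let $\hat X=\E\ip{\hat s}{\Pi\hat s'}$. Viewing $\Pi$ as an element of $H\otimes H$, we have $X=\E\ip{\Pi}{\E[T|D]}$ and $\hat X=\E\ip{\Pi}{\E[T|\xi]}$. The Frobenius norm of $\Pi$ is at most $\sqrt N$, so
\begin{equation}\label{eq:XX}
|X-\hat X|\lesssim\sqrt N\,n^{-1/16}\zeta\le n^{15/16}.
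\end{equation}

\medskip\noindent\emph{Step 3: concentration of $\|\Pi\hat s\|^2$.}
Let $\Pi^\circ=\Pi-(t/n^k)I$. Then $\|\Pi^\circ\|^2\le N$ and $\|\Pi s\|^2-\sigma^2t=\ip{\Pi^\circ}{s\otimes s}$. For fixed $\Pi$, this quantity has mean zero under $\pi$.

The nonzero eigenvalues of the covariance of $s\otimes s$ under $\pi$ are the coefficients of the nontrivial characters in the kernel $\ip{s}{s'}^2$. Since $\ip{v_i}{v_i'}^2$ has coefficients $n$ and $2$, these eigenvalues are at most $2\sigma^4n^{k-1}$. Hence
\[
\ip{\Pi^\circ\otimes\Pi^\circ}{\E_\pi s^{\otimes4}}\le2\sigma^4n^{k-1}N\lesssim n .
\]
By \eqref{eq:tower} and Jensen's inequality, Lemma~\ref{lem:fourth} remains true with $\xi$ in place of $D$. As $\|\Pi^\circ\otimes\Pi^\circ\|\le N$, we get
\[
\E\big(\|\Pi\hat s\|^2-\sigma^2t\big)^2=\E\ip{\Pi^\circ\otimes\Pi^\circ}{\E[s^{\otimes4}|\xi]}\lesssim n+Nn^{-1/(32k)}\zeta^2\lesssim n^{2-2\beta},
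\]
where $\beta=1/(64k)$. The same bound holds for $\hat s'$.

\medskip\noindent\emph{Step 4: the nonadaptive estimate.}
Let $W=\max(\|\Pi\hat s\|^2,\|\Pi\hat s'\|^2)$. If $W>\tau$, then $|\ip{\hat s}{\Pi\hat s'}|\le W\le2(W-\sigma^2t)$. Step 3 therefore shows that
\[
\hat X\le\E F_\Pi(\hat v,\hat v')+\tilde O(n^{1-\beta}).
\]
Given $(D,\xi)$, the projection $\Pi$ is fixed and $\hat b$ has distribution $\law(b\,|\,\xi)$. So we may apply \eqref{eq:DV} and Lemma~\ref{lem:mgf} conditionally. By \eqref{eq:model},
\[
8\,\E F_\Pi(\hat v,\hat v')\le2\kappa+\tilde O(n^{3/4})+\log1.01 .
\]
Combining these bounds with \eqref{eq:kappa} and \eqref{eq:XX} gives $\kappa\le\kappa/4+\tilde O(n^{1-\beta})$. Thus $\kappa\lesssim n^{1-\beta}$. Since $n\lesssim\ell$, this contradicts \eqref{eq:kappalow} when $\gamma_0$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
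We construct events $A_t\subseteq\R^t\times V$, for $0\le t\le N$, such that
\[
U_t(A_t)\le\eta,\qquad\PP(A_t)\ge1-2t\delta .
\]
Note that $2N\delta\le2/n$, so these properties make $\PP(\cdot\,|\,A_t)$ tame. At time $0$ we take the whole space, for which $U_0\le e^{k-\ell/4}\le\eta$.

Suppose that $A_t$ is given and $t<N$. The next direction $a=a_{t+1}$ is a unit vector determined by $D$. With $j=4k+8$, Lemma~\ref{lem:small} shows that under $\PP(\cdot\,|\,A_t)$,
\[
\E\ip{a}{s}^j=\E\ip{a^{\otimes j}}{\E[s^{\otimes j}|D]}\le\big(\E\ip{s}{\tilde s}^j\big)^{1/2}\lesssim n^{-k-2}.
\]
Hence the part of $A_t$ on which $|\ip{a}{s}|>1$ has probability at most $\delta$. Take $A_t'$ from Lemma~\ref{lem:prune} and let
\[
A_{t+1}=A_t'\cap\{|\ip{a}{s}|\le1\},
\]
with no condition on $y_{t+1}$. We have lost probability at most $2\delta$. Integrating over $y_{t+1}$ multiplies $L_sL_{s'}$ by $\exp(\ip{a}{s}\ip{a}{s'})$, which is at most $e$ on the remaining pairs. So $U_{t+1}(A_{t+1})\le e\,U_t(A_t')\le\eta$, and the induction is complete.

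Finally let $\QQ=\PP(\cdot\,|\,A_N)$. Lemma~\ref{lem:replica} with $q=2$ and Lemma~\ref{lem:small} give
\[
\KL(\QQ_D\,\|\,\PP_0)\le2\log\frac1{\PP(A_N)}+\omega\lesssim n^{-1/2}.
\]
By Pinsker's inequality, $\TV(\PP_D,\PP_0)\le2/n+\tilde O(n^{-1/4})\le n^{-1/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Take $\gamma=\gamma_0/2$. The lower bound for estimates follows from Lemma~\ref{lem:test} and Theorem~\ref{thm:adaptive}. If $x$ is an $\alpha$-solution, then $|p(x)|$ is an $\alpha$-estimate, and it costs one more measurement. So the same bound holds for solutions.

For the upper bound, apply Theorem~\ref{thm:upper} in dimension $\lceil Cn/\alpha^{2/(k-1)}\rceil$. If this exceeds $n$, recover $p$ by interpolation instead. The $O(n)$ values of the lifting step are $O(d^k)$ in the stated range.

The forms $p_Y$ have symmetric range. A point that achieves a fraction $1/\alpha$ of their optimal decrease is therefore an $\alpha$-solution. The corollary follows by counting the measurements in a gradient and in a Hessian.
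\end{proof}

\section*{Conclusion}

We have determined the trade-off between the number of evaluations and the approximation factor for TR subproblems of degree $k\ge3$, for factors up to a fixed power of $n$. In this range a random projection is optimal up to a constant, among all adaptive methods and all kinds of linear information. The saving that the power method gives for quadratic models has no analogue there. These statements concern evaluations only: we solve the projected problem by a search that is exponential in $d$.

Our exponent $\gamma$ is small, and we have not optimized it. Some restriction on $\alpha$ is necessary. Fixing $k-2$ arguments of the multilinear form at random and running the power method on the other two achieves $\alpha=O(n^{(k-2)/2})$ with $O(n\log n)$ values. Nonadaptive methods need $\Omega(n^{k/(k-1)})$ values for that factor, by Theorem~\ref{thm:nonadaptive}. The factor at which adaptivity starts to help remains open.

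\end{document}
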